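# How Capacity Governs Streaming Approximation: Tight Bounds for Submodular Maximization with a $d$-Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Xu and Cui gave a single-pass algorithm with approximation ratio about $1+2d$ for maximizing a monotone submodular function under $d$ knapsack constraints. It stores $O(b\log b)$ elements, where the standardized capacity $b$ is the budget measured in units of the smallest weight. We ask how $b$ affects the achievable ratio. We show that, with memory polynomial in $b$ and $d$, the optimal ratio is
$$\Theta\Big(\min\Big\{b,\ (bd)^{1/3},\ \sqrt d+\frac{d\log d}{\log (bd)}\Big\}\Big)$$
for all $b,d\ge2$. A deterministic single-pass algorithm attains it with $O(b\log b)$ stored elements. The lower bound allows randomization and polynomially many passes. For $d^2\le b\le d^{O(1)}$, we also show that a ratio $\alpha$ between $d^{\Omega(1)}$ and a small multiple of $d$ takes memory $d^{\Theta(d/\alpha)}$.

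## I. Introduction

Many selection tasks on large datasets involve several budgets at once. A reading list, for example, may be limited in length, age and number of references. Such tasks are naturally modeled as submodular maximization under $d$ knapsack constraints. When the dataset does not fit in memory, the selection has to be made while the data stream by.

Yu, Xu and Cui [1] rescale this problem so that every weight is at least $1$ and every budget equals a common value $b$. Their algorithm loses a factor of about $1+2d$, and $b$ enters only its memory and running time. This suggests that $b$ has little to do with the quality of the solution.

In this paper we show that the best ratio depends strongly on $b$, and not monotonically. As $b$ grows, the ratio follows $b$ and then $(bd)^{1/3}$, reaching order $d$ at $b=d^2$. It then falls slowly to order $\sqrt d$. It rises because a larger capacity lets an element nearly fill a knapsack and still have many companions. It falls because the permitted memory grows with $b$. In particular, the guarantee of [1] is optimal up to a constant factor exactly when $b$ lies between $\Omega(d^2)$ and $d^{O(1)}$.

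Section II states the model and the results. Section III gives the algorithms, Section IV proves the matching lower bounds, and Section V concludes.

## II. Formulation and Main Results

### A. Problem Formulation

Let $V=[n]$, and let $f:2^V\to[0,\infty)$ be a monotone submodular function given by a value oracle. Write $\Delta_f(j|S)=f(S\cup\{j\})-f(S)$. Subtracting a constant, we may assume $f(\emptyset)=0$.

The parameters $b\ge2$ and $d\ge 2$ are known in advance. Elements arrive in arbitrary order, and element $j$ comes with weights $c_{i,j}\in[1,b]$ for $i\in[d]$. A set $S$ is *feasible* if $\sum_{j\in S}c_{i,j}\le b$ for every coordinate $i$. Let $S^*$ be an optimal feasible set and $\mathrm{OPT}=f(S^*)$. An algorithm has *ratio* $\alpha\ge1$ if it returns a feasible set of value at least $\mathrm{OPT}/\alpha$, with probability at least $2/3$ if it is randomized.

We write $w_{i,j}=c_{i,j}/b$, $w_j=(w_{i,j})_{i\in[d]}$ and $w(S)=\sum_{j\in S}w_j$. Let $m=\max_j f(\{j\})$, and assume $m>0$. A feasible set has at most $b$ elements, so $m\le\mathrm{OPT}\le bm$.

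Upper bounds count stored elements, as in [1]. Lower bounds count bits. An element of our hard instances can be described with $\mathrm{poly}(d,\log b)$ bits, so the difference does not affect the results. Logarithms are binary. **No hidden constant depends on $b$ or $d$.**

### B. Related Work and Main Results

For a cardinality constraint, thresholding gives ratio $2+\epsilon$ in one pass [2]. The same ratio was recently obtained for one knapsack [3]. For $d$ knapsacks with unrestricted weights, the streaming guarantees known to us are linear in $d$ [1], [4].

Offline, multiplicative updates give ratio $O(d^{1/q})$ when all $w_{i,j}\le 1/q$ [5]. Elements that nearly fill a knapsack can encode independent set [6]. For linear objectives, Doron-Arad, Kulik and Manurangsi [7] give an offline $O(\sqrt d)$-approximation in time exponential in $d$, together with a corresponding hardness result. In the online model with free disposal, the ratio is $\Omega(d)$ [8]. That bound does not apply to streaming algorithms, which may keep many incompatible solutions.

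The closest streaming lower bound concerns $k$ matroid constraints. There, ratio $\alpha\le k/(32\ln k)$ needs memory $\Omega(e^{k/(8\alpha)}/k^2)$ [9], which leaves a logarithmic gap for polynomial memory.

Define
$$R(b,d)=\min\Big\{b,\ (bd)^{1/3},\ \sqrt d+\frac{d\log d}{\log(bd)}\Big\}.$$

**Theorem 1.** *For all $b,d\ge2$ the following hold.*

- *A deterministic single-pass algorithm has ratio $O(R(b,d))$, stores $O(b\log b)$ elements, and takes $\mathrm{poly}(b,d)$ time per element.*
- *For every constant $C$, a randomized algorithm with $P$ passes and $M$ bits of memory, where $PM\le(bd)^C$, has ratio $\Omega_C(R(b,d))$. This holds even for $f(S)=|S|$.*

**Table I. Ratios with $O(b\log b)$ stored elements, up to constant factors**

| Capacity | Better of [1] and the best singleton | Optimal (Theorem 1) |
|---|---|---|
| $b\le\sqrt d$ | $b$ | $b$ |
| $\sqrt d\le b\le d^2$ | $\min\{b,d\}$ | $(bd)^{1/3}$ |
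| $d^2\le b\le d^{\sqrt d}$ | $d$ | $d/\log_d b$ |
| $b\ge d^{\sqrt d}$ | $d$ | $\sqrt d$ |

If $d$ is fixed and $b\to\infty$, only the last row is visible. Our second result determines how much memory it takes to improve the ratio at the peak of the curve, including to values far below $\sqrt d$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $C\ge2$. Let $d$ be sufficiently large, $d^2\le b\le d^C$, and $d^\epsilon\le\alpha\le d/10^5$. With constants depending on $\epsilon$ and $C$, the following hold.*

- *A deterministic single-pass algorithm has ratio $\alpha$ and stores $d^{O(d/\alpha)}$ elements.*
- *Every randomized algorithm with ratio $\alpha$, $P$ passes and $M$ bits has $PM\ge d^{\Omega(d/\alpha)}$, even for $f(S)=|S|$.*

## III. Streaming Algorithms

### A. Special Case: Elements That Leave Slack

We begin with elements whose weights $w_{i,j}$ are all at most some $\tau<1$. Call a pair $(\tau,\mu)$ with $\mu\ge1$ *safe* if
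$$\prod_l(1+\mu x_l)>1+d\quad\text{whenever all }x_l\in[0,\tau]\text{ and }\sum_l x_l>1.$$
We use two safe pairs.

- The pair $(1-\delta,\sqrt{2d/\delta})$ is safe for $0<\delta<1$. Indeed, with $L=\sum_l x_l>1$,
$$\sum_{l<l'}x_lx_{l'}\ge \tfrac12\big(L^2-(1-\delta)L\big)>\delta/2.$$
- The pair $(1/q,\,qd^{1/q})$ is safe for integers $q\ge2$, because $1+\mu x\ge(1+\mu/q)^{qx}$ on $[0,1/q]$.

Define
$$\Pi_i(S)=\prod_{j\in S}(1+\mu w_{i,j}),\qquad \Phi(S)=\sum_{i=1}^d(\Pi_i(S)-1).$$
Algorithm 1 combines thresholding [1], [2] with multiplicative prices in the spirit of [5]. For now it is given a target value $v$.

> **Algorithm 1** (input: $v>0$ and a safe pair $(\tau,\mu)$)
>
> Start with $S=\emptyset$. For each arriving $j$ with $\|w_j\|_\infty\le\tau$:
>
> 1. If $\Delta_f(j|S)<\frac{2v}{d}\big(\Phi(S\cup\{j\})-\Phi(S)\big)$, skip $j$.
> 2. Otherwise, if $\Phi(S\cup\{j\})>d$, stop and return the better of $S$ and $\{j\}$.
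> 3. Otherwise, add $j$ to $S$.
>
> At the end of the stream, return $S$.

**Lemma 1.** *The output of Algorithm 1 is feasible. If its value is below $v$, then $f(T)\le5\mu v$ for every feasible $T$ whose weights are all at most $\tau$.*

*Proof.* We always have $\Phi(S)\le d$. Hence $\Pi_i(S)\le1+d$ for all $i$, and $S$ is feasible by safety.

If the algorithm stops at $j$, then $f(S)+f(\{j\})\ge f(S\cup\{j\})\ge2v$, so the output has value at least $v$. Otherwise every $o\in T\setminus S$ was skipped in Step 1. Marginal gains only decrease and each $\Pi_i$ only increases, so the final set satisfies
$$f(T)\le f(S)+\frac{2v\mu}{d}\sum_i\Pi_i(S)\sum_{o\in T}w_{i,o}\le f(S)+4\mu v.\qquad\blacksquare$$

We remove the need to know $v$ by the guessing scheme of [2].

**Lemma 2.** *Let $\mathcal A(v)$ be a single-pass procedure that returns a feasible set and ignores every element with $f(\{j\})<v/b$. Using one pass and $O(\log b)$ simultaneous copies, one can find a feasible set of value $u\ge m$ with the following property: for some $v\le2u$, the output of $\mathcal A(v)$ has value below $v$.*

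*Proof.* Let $m'$ be the largest singleton value seen so far, including the current element. Keep a copy for each power of two $v\in(m',bm']$. A newly created copy would have ignored all earlier elements, so it behaves as if it had run from the start. Return the best of the final outputs and the best singleton, and let $u$ be its value.

Let $v$ be the power of two in $(u,2u]$. If $v\le bm$, its copy is present at the end, so its output has value at most $u<v$. If $v>bm$, every feasible set has value below $v$. $\blacksquare$

Lemma 2 applies to Algorithm 1, since adding $j$ raises $\Phi$ by at least $\mu\|w_j\|_1\ge d/b$. The resulting value $u$ satisfies
$$f(T)\le10\mu u\quad\text{for every feasible }T\text{ with all weights at most }\tau.\tag{1}$$

**Theorem 3.** *There is a deterministic single-pass algorithm with the following properties.*

- *Its ratio is at most $\min\{b,\ 15(bd)^{1/3},\ d+20\sqrt d\}$.*
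- *It stores $O(b\log b)$ elements, and uses $O(\log b)$ queries and $O(d\log b)$ arithmetic operations per element.*

*Proof.* We run two instances of the scheme above and return the better result. The best singleton already gives ratio $b$.

Let $\delta=(d/b^2)^{1/3}$. If $\delta\ge1$, then $b\le(bd)^{1/3}$ and the second bound is immediate. Otherwise use the first safe pair, for which $\mu=\sqrt2\,(bd)^{1/3}$.

*Case 1: all weights in $S^*$ are at most $1-\delta$.* Then (1) gives $\mathrm{OPT}\le15(bd)^{1/3}u$.

*Case 2: some weight in $S^*$ exceeds $1-\delta$.* Every other element uses at least $1/b$ of that coordinate. Thus $|S^*|\le1+\delta b$, and $\mathrm{OPT}\le(1+(bd)^{1/3})m$.

For the third bound, use the pair $(1/2,2\sqrt d)$. At most $d$ elements of $S^*$ have a weight above $1/2$, and together they are worth at most $dm$. By (1), the rest are worth at most $20\sqrt d\,u$. $\blacksquare$

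### B. General Case: Elements That May Fill a Knapsack

Fix integers $q\ge2$ and $1\le k\le d^{1-1/q}$. Our goal is ratio $O_q(d/k)$.

Call $j$ *heavy* if $w_{i,j}>1/q$ for some $i$. The least such $i$ is its *label* $a(j)$. A feasible set has at most $q-1$ elements with any one label.

We first show that a sample of about a $k/d$ fraction of a solution has a simple structure. Let $G$ be feasible with $|G|\ge q$. The *owners* of coordinate $i$ are the $q-1$ elements of $G$ with the largest weights in that coordinate, with ties broken by index. Let $s_i$ be one minus the total weight of the owners in coordinate $i$, and let $y_i$ be the total weight there of the other elements of $G$. Then $s_i\ge y_i\ge1/b$. Write $y/s$ for the vector $(y_i/s_i)_i$.

For a feasible set $T$ and $j\in T$, let $g(j)=\Delta_f(j\,|\,\{l\in T:l<j\})$, and extend $g$ additively. Then $0\le g(j)\le m$ and $g(T)=f(T)$. By submodularity, $g(T')\le f(T')$ for all $T'\subseteq T$.

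**Lemma 3.** *Let $p=k/(4d)$, and let $T$ be feasible with $pf(T)\ge8qm$. Then some $G\subseteq T$ satisfies $g(G)\ge pf(T)/2$ and*
$$|G|\ge q,\qquad\|w(G)\|_1\le k,\qquad\|y/s\|_q\le q^2.\tag{2}$$

*Proof.* Put each element of $T$ into $G$ independently with probability $p$. The variable $g(G)$ has mean $pf(T)$ and variance at most $pmf(T)$. By Chebyshev's inequality, $g(G)<pf(T)/2$ has probability at most $1/4$. Outside this event $g(G)\ge4qm$, so $|G|\ge q$. Also $\mathbb E\|w(G)\|_1\le pd=k/4$, so $\|w(G)\|_1>k$ has probability at most $1/4$.

For the last condition, set $y/s=0$ when $|G|<q$. As in the rounding analysis of [6], we examine each coordinate in sorted order. Fix $i$, and list the weights of $T$ in this coordinate as $x_1\ge x_2\ge\cdots$.

Condition on the owners occupying positions $l_1<\dots<l_{q-1}$. This event has probability at most $p^{q-1}$, and the later positions are still sampled independently. Put
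$$s^{(h)}=1-x_{l_1}-\dots-x_{l_h},$$
so that $s^{(0)}=1$ and $s^{(q-1)}=s_i$. The numbers $x_l/s_i$ with $l>l_{q-1}$ sum to at most $1$. Let $\eta\le1$ be the largest of them, or $0$ if there are none.

Expand the $q$-th power of $y_i/s_i$, and group the terms by which of their $q$ indices coincide. There are at most $q^q$ patterns, and a pattern with $e$ distinct indices contributes at most $p^e\eta^{q-e}$. So the conditional expectation of $(y_i/s_i)^q$ is at most $q^q(p^q+p\eta^{q-1})$.

For each $h\in[q-1]$ we have $\eta s_i\le x_{l_h}$ and $s^{(h-1)}\le s_i+(q-1)x_{l_h}$. Hence $\eta\le qx_{l_h}/s^{(h-1)}$, and
$$\sum_{l_1<\dots<l_{q-1}}\eta^{q-1}\le q^{q-1}\sum_{l_1<\dots<l_{q-1}}\ \prod_{h=1}^{q-1}\frac{x_{l_h}}{s^{(h-1)}}\le q^{q-1}.$$
The last step sums over $l_{q-1},\dots,l_1$ in turn, using $\sum_{l>l_{h-1}}x_l\le s^{(h-1)}$ with $l_0=0$. Therefore
$$\mathbb E\|y/s\|_q^q\le d\,q^q(1+q^{q-1})p^q\le d(q^2p)^q\le q^{2q}/4^q.$$
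By Markov's inequality, the last condition fails with probability at most $1/4$. With positive probability, none of the three bad events occurs. $\blacksquare$

The algorithm reserves room for the owners and charges all other elements an $\ell_q$ price. It needs to know the owners' labels only in the $O_q(k)$ coordinates where either $G$ or its own solution has substantial load. We supply this information as advice, and later try every possible advice.

Let $\Gamma=1+(1+4q^2)^q$ and $\Lambda=5+2q+4\Gamma$. An *advice* for the target $v$ consists of the following.

- A set $X_0$ of at most $4qk$ coordinates.
- For each $i\in X_0$, a set $A_i$ of $q-1$ labels, a power of two $\sigma_i\in[1/(4b),1]$, and *reservations* $h_{i,a}$ for $a\in A_i$. The reservations are nonnegative multiples of $\sigma_i/q$ with $\sum_a h_{i,a}=1-\sigma_i$.
- A list of $4k$ further sets of $q-1$ labels.
- Thresholds $\theta_a$ for $a\in[d]$. They are nonnegative multiples of $v/k$ with sum at most $\Lambda v$.

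> **Algorithm 2** (input: $v>0$ and an advice)
>
> Start with $S=\emptyset$, $X=X_0$, $r=0\in\mathbb R^d$ and $\Psi=0$. For each arriving heavy element $j$, with label $a$:
>
> 1. Skip $j$ unless all of the following hold: no element of $S$ has label $a$; $w_{i,j}\le1/(4q)$ for all $i\notin X_0$; and $w_{i,j}\le h_{i,a}$ for all $i\in X_0$ with $a\in A_i$.
> 2. Set $\rho_{i,j}=w_{i,j}/\sigma_i$ if $i\in X$ and $a\notin A_i$, and $\rho_{i,j}=0$ otherwise. Set $\pi_j=\|w_j\|_1/k+\|r+\rho_j\|_q^q-\|r\|_q^q$.
> 3. If $\Delta_f(j|S)<\max\{\theta_a,2v\pi_j\}$, skip $j$.
> 4. If $\Psi+\pi_j>1$, stop and return the better of $S$ and $\{j\}$.
> 5. Add $j$ to $S$, add $\rho_j$ to $r$, and add $\pi_j$ to $\Psi$.
> 6. For each $i\notin X$ with $w(S)_i>1/4$, in increasing order: add $i$ to $X$, set $\sigma_i=1/4$, and let $A_i$ be the next set on the list.
>
> At the end of the stream, return $S$.

**Lemma 4.** *For every advice, Algorithm 2 never exhausts its list, stores at most $qk+1$ elements, and returns a feasible set.*

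*Proof.* At all times $\Psi=\|w(S)\|_1/k+\|r\|_q^q\le1$. Thus $\|w(S)\|_1\le k$. It follows that fewer than $4k$ coordinates enter $X$ in Step 6, and that $|S|\le qk$. Also $r_i\le1$ for all $i$. Coordinates that never enter $X$ have load at most $1/4$, which leaves two cases.

*Case 1: $i\in X_0$.* Labels in $S$ are distinct, so elements with labels in $A_i$ use at most $1-\sigma_i$. The others use $\sigma_ir_i\le\sigma_i$.

*Case 2: $i$ enters in Step 6.* Its load at that moment is at most $1/4+1/(4q)\le1/2$. Later elements with labels in $A_i$ add at most $(q-1)/(4q)$. The other later elements add $r_i/4\le1/4$. The total is at most $1$. $\blacksquare$

**Lemma 5.** *Let $T$ be a feasible set of heavy elements with distinct labels. Suppose that $G\subseteq T$ satisfies (2) and $g(G)\ge\Lambda v$. Then for some advice, Algorithm 2 returns a set of value at least $v$.*

*Proof.* Scale $g$ down so that $g(G)=\Lambda v$. This preserves $g\le f$ on subsets of $G$.

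Let $X_0=\{i:w(G)_i>1/(4q)\}$, which has at most $4qk$ members. Whenever $A_i$ is needed, let it be the set of labels of the owners of $i$. To obtain the list, run the algorithm with these sets supplied on demand, record them in order, and pad arbitrarily.

For $i\in X_0$, let $\sigma_i$ be the power of two in $(s_i/4,s_i/2]$. Round each owner's weight up to a multiple of $\sigma_i/q$. The rounded weights sum to at most $1-s_i+\sigma_i\le1-\sigma_i$. Enlarge one of them to reach equality, and use them as the reservations.

For $o\in G$, let $\theta_{a(o)}$ be $g(o)/2$ rounded down to a multiple of $v/k$. Set all other thresholds to zero.

If the run stops in Step 4, then $f(S)+f(\{j\})\ge2v$ and we are done. Suppose instead that it reaches the end with $f(S)<v$. Let $G_1$ consist of the elements of $G$ whose label occurs in $S$, and let $G_2=G\setminus G_1$.

Each element of $S$ gained at least the threshold of its label, and $|G|\le qk$. Hence
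$$g(G_1)\le2f(S)+2|G|v/k\le(2+2q)v.$$

Each $o\in G_2$ passed Step 1 and was skipped in Step 3. Owners of $i$ have $\rho_{i,o}=0$, and $\sigma_i\ge s_i/4$ for every $i\in X$. So $\sum_{o\in G_2}\rho_o\le4y/s$ coordinatewise. The vector $r$ only increases and $x\mapsto x^q$ is convex. With $r$ denoting the final vector, this gives
$$\sum_{o\in G_2}\pi_o\le1+\Big\|r+\sum_{o\in G_2}\rho_o\Big\|_q^q\le1+(1+4q^2)^q=\Gamma.$$
By submodularity,
$$g(G_2)\le f(S)+\sum_{o\in G_2}(\theta_{a(o)}+2v\pi_o)\le v+\tfrac12g(G_2)+2\Gamma v.$$
Thus $g(G_2)\le(2+4\Gamma)v$. Altogether $g(G)\le(\Lambda-1)v$, a contradiction. $\blacksquare$

**Theorem 4.** *For integers $q\ge2$ and $1\le k\le d^{1-1/q}$, there is a deterministic single-pass algorithm with the following properties.*

- *Its ratio is $O_q(d/k)$.*
- *It stores $O(b\log b)+(d\,b^{q-2}\log 2b)^{O_q(k)}$ elements. For $q=2$, this is $O(b\log b)+d^{O(k)}$.*
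- *Its time per element is polynomial in $d$ and the memory bound.*

*Proof.* Let $\mathcal A(v)$ run Algorithm 2 with every advice and return the best output. Step 3 skips $j$ unless $f(\{j\})\ge2vd/(bk)\ge v/b$, so Lemma 2 applies. In parallel, run the scheme of (1) with the pair $(1/q,qd^{1/q})$. Let $u$ be the best value found.

By (1), the elements of $S^*$ that are not heavy are worth at most $10qd^{1/q}u\le10q(d/k)u$. Split the heavy ones into $q-1$ sets, each with distinct labels, and let $T$ be one of these sets. Either $pf(T)<8qm$, or Lemmas 2, 3 and 5 give $pf(T)/2<2\Lambda u$. In both cases $f(T)\le16\Lambda(d/k)u$. Summing over the parts proves the ratio.

We now count advices. A coordinate of $X_0$ and its data can be chosen in at most
$$d^q(\log b+3)(4qb+1)^{q-2}$$
ways, since one reservation is determined by the others. There are at most $d^{4kq}$ lists and $(d+1)^{\Lambda k}$ choices of thresholds. Together with Lemmas 2 and 4, this gives the general memory and time bounds.

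For $q=2$, put $L=\log 2b$. If $L\le d^2$, then $(dL)^{O(k)}=d^{O(k)}$. Otherwise $k\le L^{1/4}$, so $(dL)^{O(k)}=L^{O(L^{1/4})}=O(b)$. $\blacksquare$

### C. Choice of Parameters

*Upper bound in Theorem 1.* Let $C_1\ge1$ be a constant such that Theorem 4 with $q=2$ stores $O(b\log b)+d^{C_1k}$ elements. Set
$$k=\min\Big\{\lfloor\sqrt d\rfloor,\ \Big\lfloor\frac{\log b}{C_1\log d}\Big\rfloor\Big\}.$$
Run the algorithm of Theorem 3, which gives the first two terms of $R(b,d)$. If $k\ge1$, also run that of Theorem 4. It stores $O(b\log b)$ elements, and its ratio $O(d/k)$ gives the third term. If $k=0$, the third term is $\Omega(d)$, so the bound $d+20\sqrt d$ suffices. $\blacksquare$

*Upper bound in Theorem 2.* Take $q=\lceil2/\epsilon\rceil$ and $k=\lceil C_qd/\alpha\rceil$, where $C_qd/k$ bounds the ratio in Theorem 4. For large $d$ we have $k\le d^{1-1/q}$. Since $b\le d^C$, the memory is $d^{O(k)}=d^{O(d/\alpha)}$. $\blacksquare$

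## IV. Lower Bounds

### A. Reduction from Set Disjointness

Throughout this section $f(S)=|S|$, and $t\ge2$ and $\kappa\ge1$ are integers. A *$(t,N)$-system* is a family of vectors $c(j,z)\in[1,b]^d$, indexed by $j\in[t]$ and $z\in[N]$, with two properties.

- **(P1)** For each $z$, the $t$ vectors $c(1,z),\dots,c(t,z)$ are jointly feasible.
- **(P2)** For $z\ne z'$ and all $j,j'$, the pair $c(j,z),c(j',z')$ is infeasible.

A system on fewer than $d$ coordinates can be padded with weights $1$.

We use the following theorem of Gronemeier [10] and Jayram [11]. Suppose that $t$ players hold sets $Z_1,\dots,Z_t\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Then every randomized blackboard protocol that distinguishes the two cases with probability $2/3$ communicates $\Omega(N/t)$ bits. Our reduction follows the pattern of Nisan's lower bound for set packing [12].

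**Lemma 6.** *If a $(t,N)$-system exists, every algorithm with ratio below $t$ has $PM\ge c_0N/t^2$, where $c_0>0$ is an absolute constant.*

*Proof.* Player $j$ supplies one element for each $z\in[N]$. Its weight vector is $c(j,z)$ if $z\in Z_j$, and $(b,\dots,b)$ otherwise.

In the disjoint case, $\mathrm{OPT}=1$ by (P2). In the intersecting case, $\mathrm{OPT}\ge t$ by (P1), so a successful run returns at least two elements. The players simulate the algorithm by passing on its memory, which costs $O(tPM)$ bits. $\blacksquare$

### B. Systems from Induced Matchings

We need a hypergraph with many large induced matchings. The graphs of Fischer et al. [13] have $t^{\Omega(1/\log\log t)}$ such matchings on $O(t)$ vertices, which would cost a factor $\log\log t$ here. Larger edges avoid this loss. We combine the use of squared distances, as in [14], with the two-query decoder of the Hadamard code.

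**Lemma 7.** *There is a set $W$ with $|W|\le864\kappa t$, and for each $z\in[t^\kappa]$ a set $U_z\subseteq W$ with pairwise disjoint subsets $E_{z,1},\dots,E_{z,t}$, such that $E_{z,j}\not\subseteq U_{z'}$ whenever $z\ne z'$.*

*Proof.* It suffices to build such a structure with at most $48t$ vertices and at least $t^{1/18}$ indices. Indeed, we can then take $18\kappa$ disjoint copies, let $z$ be a tuple with one index per copy, and form $U_z$ and $E_{z,j}$ as unions over the copies. Two distinct tuples differ in some copy, and that copy provides the required vertex.

For $t<2^{12}$, use two disjoint $t$-element sets $U_1,U_2$, each split into singletons.

For $t\ge2^{12}$, let $D\ge2$ be the largest integer with $D^{6D}\le t$. Then $t<(D+1)^{6(D+1)}\le D^{18D}$. The indices are the $D^D\ge t^{1/18}$ vectors in $\{0,\dots,D-1\}^D$. Put
$$Q=D^3,\qquad\phi(z)=(z,\|z\|_2^2),\qquad\psi(z)=(-2z,1).$$
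For $z\ne z'$,
$$\langle\psi(z),\phi(z')-\phi(z)\rangle=\|z-z'\|_2^2\not\equiv0\pmod Q.\tag{3}$$
For $x\in\mathbb Z_Q^{D+1}$ and $h\in[3]$, let $e_h(x,z)$ be the $h$-th base-$D$ digit of $\langle x,\phi(z)\rangle\bmod Q$.

Let $\Omega=\mathbb Z_Q^{D+1}\times\{0,1\}^D$, with bits numbered $0,\dots,D-1$. Then $|\Omega|\le D^{6D}\le t$. A *type* is one of the twelve triples $\ell=(\beta,h,\gamma)\in\{0,1\}\times[3]\times\{0,1\}$. For $\omega=(x,\xi)\in\Omega$, let $F_\ell(\omega,z)$ be bit number $e_h(x,z)$ of $\xi$.

Define $\lambda_{z,\ell}(x,\xi)=(x',\xi')$ as follows. Set $x'=x+\beta\psi(z)$. If $\gamma=0$, set $\xi'=\xi$. If $\gamma=1$, obtain $\xi'$ by flipping bit $e_h(x',z)$ of $\xi$. Each $\lambda_{z,\ell}$ is a bijection of $\Omega$.

The vertices are the $24|\Omega|$ triples consisting of a type, a point of $\Omega$ and a bit. Let
$$U_z=\{(\ell,\omega,F_\ell(\omega,z)):\ \ell\text{ a type},\ \omega\in\Omega\},$$
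$$E_{z,\omega}=\{(\ell,\lambda_{z,\ell}(\omega),F_\ell(\lambda_{z,\ell}(\omega),z)):\ \ell\text{ a type}\}.$$
For fixed $z$, the sets $E_{z,\omega}$ partition $U_z$.

Now let $z'\ne z$ and $\omega=(x,\xi)$. By (3), there are $\beta$ and $h$ such that $x'=x+\beta\psi(z)$ satisfies $e_h(x',z)\ne e_h(x',z')$. Consider the two vertices of $E_{z,\omega}$ with types $(\beta,h,0)$ and $(\beta,h,1)$. Their last entries differ, because the bit read by $z$ was flipped. The bit read by $z'$ was not flipped, so membership in $U_{z'}$ would require the same last entry for both. Hence one of them lies outside $U_{z'}$.

Finally, take $\lceil t/|\Omega|\rceil$ disjoint copies, using the same index in all of them. This gives at least $t$ sets per index on at most $48t$ vertices. $\blacksquare$

**Lemma 8.** *If $b\ge2t$ and $d\ge864\kappa t(1+4t^2/b)$, then a $(t,t^\kappa)$-system exists.*

*Proof.* Divide $[t]$ into at most $1+4t^2/b$ teams, each of size at most $\lfloor b/(2t)\rfloor$. With $W$ from Lemma 7, use one coordinate $(x,J)$ for each $x\in W$ and each team $J$. Define
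$$c(j,z)_{(x,J)}=\begin{cases}b-t+1,&x\in E_{z,j},\\ t,&x\notin U_z\text{ and }j\in J,\\ 1,&\text{otherwise.}\end{cases}$$

Fix $z$. If $x\in U_z$, the total load on $(x,J)$ is at most $(b-t+1)+(t-1)=b$. If $x\notin U_z$, it is at most $|J|t+t\le b$. This proves (P1).

For (P2), take $x\in E_{z,j}\setminus U_{z'}$, and let $J$ be the team of $j'$. The two weights on $(x,J)$ sum to $b+1$. $\blacksquare$

When $b<t^2$, this construction uses about $\kappa t^3/b$ coordinates. That is the source of the cube root.

### C. Systems for Large Capacities

For large $b$, two opposite inequalities can test equality of two numbers. This device also appears in offline hardness proofs such as [7].

**Lemma 9.** *Let $K=\lfloor\sqrt b\rfloor$. If $b\ge16t^2$ and $d\ge\kappa t^2$, then a $(t,K^\kappa)$-system exists.*

*Proof.* Let $B=(b-t+2)/2$, and take indices $z\in[K]^\kappa$. Use a coordinate $(l,j,j')$ for each $l\in[\kappa]$ and each ordered pair $j\ne j'$. On this coordinate, $c(j,z)$ has weight $B+tz_l$ and $c(j',z)$ has weight $B-tz_l$. Vectors whose first index is neither $j$ nor $j'$ have weight $1$. All weights lie in $[1,b]$, since $tK\le b/4$.

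For fixed $z$, every load equals $2B+t-2=b$, which proves (P1).

Let $z\ne z'$, and assume by symmetry that $z_l>z'_l$ for some $l$. If $j\ne j'$, then $c(j,z)$ and $c(j',z')$ put load at least $2B+t>b$ on $(l,j,j')$. If $j=j'$, they put load at least $2B+2t>b$ on any coordinate $(l,j,j'')$. This proves (P2). $\blacksquare$

### D. Completing the Proofs

*Lower bound in Theorem 1.* Choose a positive integer $C'$ such that $c_0(bd)^{C'-2}>(bd)^C$ whenever $bd\ge4$. Let $\varepsilon>0$ be sufficiently small in terms of $C'$, and set $t=\lfloor\varepsilon R(b,d)\rfloor$.

If $t<2$, the claim holds because every ratio is at least $1$. So assume $t\ge2$. Since $R(b,d)\le2d$, we have $d\ge1/\varepsilon$ and $t\le d$. By Lemma 6, it suffices to find a $(t,N)$-system with $N\ge(bd)^{C'}$, for then the ratio is at least $t\ge\varepsilon R(b,d)/2$. Put $x=d\log d/\log(bd)$.

*Case 1: $x<\sqrt d/3$.* Then $b>d^2$ and $t\le2\varepsilon\sqrt d$, so Lemma 9 applies with $\kappa=6C'$. Since $K\ge b^{1/4}\ge(bd)^{1/6}$, the system is large enough.

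*Case 2: $x\ge\sqrt d/3$.* Then
$$t\le\varepsilon b,\qquad t^3\le\varepsilon^3bd,\qquad t\le4\varepsilon x.$$
Take $\kappa=\lceil C'\log(bd)/\log t\rceil\le2C'\log(bd)/\log t$. By Lemma 8, it suffices to show that $H=\kappa t(1+4t^2/b)$ is at most $d/864$.

- If $t<d^{1/8}$, then $\log(bd)\le3\sqrt d\log d$ gives $H\le18C'd^{7/8}\log d$.
- If $t\ge d^{1/8}$ and $b\ge t^2$, then $\kappa\le16C'd/x$. Hence $\kappa t\le64C'\varepsilon d$ and $H\le320C'\varepsilon d$.
- If $t\ge d^{1/8}$ and $b<t^2$, the same bound on $\kappa t$ holds. Moreover $bd\le d^3$, so $\kappa\le48C'$. Hence $H\le64C'\varepsilon d+192C'\varepsilon^3d$.

Since $d\ge1/\varepsilon$, each of these bounds is at most $d/864$ when $\varepsilon$ is small. $\blacksquare$

*Lower bound in Theorem 2.* Take $t=\lfloor\alpha\rfloor+1\le2\alpha$ and $\kappa=\lfloor d/(4320t)\rfloor\ge11$. Since $b\ge d^2\ge t^2$, Lemma 8 applies. Lemma 6 then gives $PM\ge c_0t^{\kappa-2}=d^{\Omega(d/\alpha)}$. $\blacksquare$

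## V. Conclusions

We determined, up to constant factors, the best polynomial-memory streaming ratio under a $d$-knapsack constraint for every standardized capacity $b$. One deterministic pass with the memory of [1] attains it. Randomization, polynomially many passes, and restriction to the counting objective improve it by at most a constant factor. For $d^2\le b\le d^{O(1)}$, reaching a ratio $\alpha$ in the range of Theorem 2 takes memory $d^{\Theta(d/\alpha)}$.

We did not optimize constants. The cube-root algorithm is a simple threshold rule, whereas the constants in Algorithm 2 make it mainly of theoretical interest. The exact trade-off for superpolynomial memory when $b$ is well below $d^2$ remains open.
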